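# Activation Functions and the Effective Order of Interactions in Random Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Restricted Boltzmann Machine (RBM) with nonlinear hidden units induces interactions of all orders among its visible units. We determine how much of its distribution depends on them. We consider $N$ binary visible units, $M\sim\alpha N$ hidden units, bounded biases, and independent centered Gaussian weights of variance $g^2/M$. Let $\mathcal D_k$ be the Kullback–Leibler divergence from the machine to the best model with interactions of order at most $k$. The following statements hold with probability tending to one as $N\to\infty$.

For every nonlinear activation function of at most linear growth and every $g>0$, we prove $\mathcal D_k\ge Ne^{-C\sqrt k}$ for $k$ up to a constant times $\log^2N$. An upper bound of the same form holds on average for Step units at every $g$, and for ReLU units when $g^2<\alpha$. In these cases order $\Theta(\log^2N)$ is necessary and sufficient to make $\mathcal D_k\le1$. Superlinear activation functions instead give entropy $o(N)$. With the Exponential activation, the distribution concentrates on one configuration and $\mathcal D_1\to0$. For large random machines, this reverses the ranking suggested by the sizes of individual interaction terms.

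## 1 Introduction

The hidden units of an RBM allow it to describe dependencies beyond those of a pairwise model, and the dependencies that arise are set by the hidden activation function. Linear units give a Hopfield model [3]. Other units give interactions of every order, which can be written in terms of the weights [2, 4]. Bulso and Roudi [2] traced this alternative to Marcinkiewicz's theorem. They also found that RBMs trained on MNIST are dominated by their low-order terms.

With specially designed weights, RBMs can represent parities and arbitrary hierarchical models [6, 7]; see [8] for recent results on the limits of such constructions. Less is known about typical weights, although random ensembles have been analyzed with the replica method [5]. Goel, Klivans and Koehler [9] approximate the conditional log-odds of a binary RBM by polynomials whose degree is nearly linear in the $\ell_1$ norm of a hidden unit's weights. In the dense ensemble considered here, that norm is of order $\sqrt N$.

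Our starting point is the work of di Sarra and Roudi [1], who asked which activation functions make strong higher-order interactions typical. They computed moments of individual interaction terms in a Gaussian ensemble, exactly for Linear and Exponential units and perturbatively for Step and ReLU units. They concluded that such interactions are rare unless the activation is Exponential.

The size of individual terms does not, however, determine their effect on the distribution. There are $\binom Ns$ terms of order $s$, and many small terms can matter collectively. Conversely, very large terms may be replaceable by fields on the configurations that the machine visits. We therefore ask how well the distribution can be approximated by *any* model of order $k$. The divergence to the best such model is the total connected information beyond order $k$ [10, 11]. It is the standard test of pairwise models of neural data, where conclusions drawn from small systems are known to be unreliable for large ones [12].

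For large machines with centered Gaussian weights and proportional layers, we find three behaviors.

- Linear units give a pairwise model.
- Every other activation of at most linear growth puts an extensive amount of information beyond every fixed order, at every weight scale.
- Superlinear activations freeze the visible layer.

For Step units, and for ReLU units with $g^2<\alpha$, we also determine the decay with $k$, up to the constant in the exponent. To our knowledge, no extensive lower bound was previously known for random RBMs, even against pairwise models. The proofs do not use the free energy or any assumption of replica symmetry.

Section 2 defines the model and the ensemble. Section 3 states the results for random machines and explains the mechanism. Section 4 extends the lower bound to machines trained within a neighborhood of a Gaussian initialization. Section 5 discusses the results, and the Appendix contains the proofs.

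## 2 Restricted Boltzmann Machines

Let $v\in\{0,1\}^N$ be the visible units and $z\in\mathbb R^M$ the hidden units. The hidden potential $U$ defines a probability measure $\rho\propto e^{-U}$, which may be discrete. We assume that

$$K(h)=\log\int e^{hz}\rho(dz)$$

is finite for all real $h$. For weights $W=(w_{i\mu})$ and biases $b,c$, the input to hidden unit $\mu$ is $h_\mu(v)=c_\mu+\sum_iw_{i\mu}v_i$. The joint distribution is proportional to $e^{b\cdot v+z\cdot h(v)}\prod_\mu\rho(dz_\mu)$. Its visible marginal is

$$p(v)=\frac{e^{F(v)}}{Z},\qquad F(v)=b\cdot v+\sum_\mu K(h_\mu(v)).$$

The activation function is the conditional mean $K'(h)$ of a hidden unit. We call it **moderate** if it is not affine and $|K'(h)|\le L(1+|h|)$ for some $L$. We call it **superlinear** if $K'(h)/h\to\infty$ as $h\to+\infty$ or as $h\to-\infty$.

| Activation | $\rho$ | $K(h)$ | Class |
|---|---|---|---|
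| Linear | Gaussian | $h^2/2$ | affine |
| Step | Bernoulli | $\log\frac{1+e^h}{2}$ | moderate |
| ReLU | half-Gaussian | $h^2/2+\log(1+\operatorname{erf}(h/\sqrt2))$ | moderate |
| Exponential | Poisson | $e^h-1$ | superlinear |

### 2.1 Interaction models of bounded order

Let $\mathcal E_k$ be the set of distributions

$$q(v)\propto\exp\Big[\sum_{|S|\le k}I_S\prod_{i\in S}v_i\Big]$$

with arbitrary real $I_S$. Write $D$ for the Kullback–Leibler divergence and $H$ for the entropy, and define

$$\mathcal D_k=\inf_{q\in\mathcal E_k}D(p\|q),\qquad k^*=\min\{k\ge1:\mathcal D_k\le1\}.$$

We call $k^*$ the **effective order** of the machine. The quantity $\mathcal D_k$ is also the largest increase in entropy compatible with all $k$-unit marginals of $p$ [10, 11]. Unlike the individual $I_S$, it is the same whether units are coded by $\{0,1\}$ or by $\{\pm1\}$.

### 2.2 The Gaussian ensemble

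We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. The weights are independent $\mathcal N(0,\sigma^2)$, with $\sigma=g/\sqrt M$ and $g>0$ fixed. This is the weight ensemble of [1] with mean zero. The biases are deterministic and satisfy $|b_i|,|c_\mu|\le\Lambda$, where $\Lambda$ is any fixed number larger than $g(1+2/\sqrt\alpha)$.

Ensemble averages are written $\langle\cdot\rangle$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Constants $C$ depend only on $\rho,\alpha,g,\Lambda$ and may change from line to line. Throughout, $N$ is sufficiently large.

A machine is **bounded** if $\|W\|\le\Lambda$, $|b|\le\Lambda\sqrt N$ and $|c|\le\Lambda\sqrt M$. By the standard norm bound for Gaussian matrices, a machine from the ensemble is bounded with probability at least $1-e^{-N/2}$. There is a constant $A$ such that every bounded machine satisfies

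$$|c+W^{\top}y|^2\le A^2M/2\qquad\text{for all }y\in[0,1]^N.\tag{1}$$

## 3 Information in the induced interactions

### 3.1 Moderate activation functions

The upper bounds use the additional condition

$$\sup_hK''(h)<\infty,\qquad\limsup_{|h|\to\infty}\frac{K(h)}{h^2}<\frac{\alpha}{2g^2}.\tag{2}$$

It holds at every $g$ for Step units, and for any hidden variable of bounded range. For ReLU units $K''\le1$, and it holds when $g^2<\alpha$.

**Theorem 1.** *Let the activation be moderate.*

*(a) For every $\alpha$ and $g$, with probability tending to one,*

$$\mathcal D_k\ge Ne^{-C\sqrt k}\qquad\text{for all }1\le k\le(\log N)^2/C.$$

*(b) Under (2), $\langle\mathcal D_k\rangle\le CNe^{-\sqrt k/C}$ for all $k\ge1$.*

*Consequently, under (2) and with probability tending to one,*

$$(\log N)^2/C\le k^*\le C(\log N)^2.$$

Part (a) follows from Theorem 4 below, and part (b) is proved in Appendix D. The last statement follows from (a), (b) and Markov's inequality. Since $H(p)\le N\log2$, part (a) also shows that the relative error $\mathcal D_k/H(p)$ stays bounded away from zero for each fixed $k$.

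### 3.2 Origin of the lower bound

Suppose that $p'$ has the same $k$-unit marginals as $p$. For $q\in\mathcal E_k$ we then have $\mathbb E_p\log q=\mathbb E_{p'}\log q\le-H(p')$. Hence

$$\mathcal D_k\ge H(p')-H(p)=\mathbb E_pF-\mathbb E_{p'}F-D(p'\|p).$$

Now write $p$ as a mixture $\sum_j\lambda_j\pi_j$, and choose for each $\pi_j$ a distribution $\pi'_j$ with the same $k$-unit marginals. Joint convexity of $D$ gives

$$\mathcal D_k\ge\sum_j\lambda_j\Big[\mathbb E_{\pi_j}F-\mathbb E_{\pi'_j}F-D(\pi'_j\|\pi_j)\Big].\tag{3}$$

The bipartite structure provides a simple mixture in every thermodynamic phase. A *subcube* of dimension $n$ is obtained by fixing all but $n$ visible units.

**Lemma 1.** *For a moderate activation there is a constant $\nu>0$ with the following property. For every bounded machine and every $n\le\nu N$, $p$ is a mixture of uniform distributions on subcubes, in which those of dimension $n$ have total weight at least $1-e^{-N/C}$.*

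We always take $\nu N/2\le n\le\nu N$. On such a subcube a hidden input fluctuates on the scale $\tau=\sigma\sqrt n/2$, which lies in a fixed compact interval $\mathcal T\subset(0,\infty)$.

We next split this input into $2k$ Gaussian parts. Their joint law can be perturbed so that the mean of $K$ changes, while any $k$ parts keep their law.

**Lemma 2.** *For a moderate activation there is a constant $C_0$ with the following property. Let $k\ge1$, $r=2k$, $|a|\le A$ and $\tau\in\mathcal T$. Let $\xi_1,\dots,\xi_r$ be independent standard Gaussians and $\bar\xi=r^{-1/2}\sum_j\xi_j$. Then some $\psi:\mathbb R^r\to[-1,1]$ satisfies*

$$\mathbb E[\psi(\xi)\mid(\xi_j)_{j\in J}]=0\quad\text{for all }|J|\le k,\qquad\mathbb E[\psi(\xi)K(a+\tau\bar\xi)]\ge e^{-C_0\sqrt k}.$$

The lemmas are proved in Appendices A and B. Lemma 2 rests on the fact that $e^K$ must have a complex zero.

In Appendix C we couple blocks of visible units to exactly Gaussian variables, and apply this perturbation to a fraction of the hidden units at once. The coupling is only approximately accurate, but the $k$-unit marginals are preserved exactly. Exactness is needed because the competing model may have arbitrarily large coefficients.

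Several ingredients have precedents. Bounded independence is a standard dual to polynomial approximation [13]. Moment matching along a hidden direction is used in statistical query lower bounds [14]. Our treatment of the unperturbed units follows Sudakov's principle that most projections of an isotropic vector look alike [15]. The scale $e^{-\sqrt k}$ is familiar from Hermite expansions of functions analytic in a strip [16].

### 3.3 Total variation

A large divergence could in principle come from rare configurations. The next result, proved in Appendices D and E, shows that low-order models fail on typical ones.

**Theorem 2.** *Let the activation be moderate. For every $\alpha$ and $g$, with probability tending to one, every $q\in\mathcal E_k$ with $k\le(\log N)/C$ satisfies*

$$\mathrm{TV}(p,q)\ge1-N^{-1/C}.$$

*Under (2), $\inf_{q\in\mathcal E_k}\mathrm{TV}(p,q)\to0$ in probability when $k\ge C(\log N)^{3/2}$.*

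A single sample therefore distinguishes the machine from any given model of order at most $(\log N)/C$.

### 3.4 Superlinear activation functions

**Theorem 3.** *(a) For a superlinear activation, $H(p)/N\to0$ in probability. If the visible biases are instead i.i.d. Gaussian with fixed positive variance, independent of $W$, then also $\mathcal D_1/N\to0$ in probability.*

*(b) For the Exponential activation, with probability tending to one there is a configuration $v^*$ such that*

$$1-p(v^*)\le\exp(-e^{\sqrt N/C}),\qquad\mathcal D_1\le\exp(-e^{\sqrt N/C}).$$

*Part (b) remains true for any larger weight scale $\sigma\ge g/\sqrt M$.*

The proof is in Appendix F. Part (b) includes the range $\sigma^2>2\log2$, where the mean interaction grows exponentially with its order [1]. These growing interactions produce a distribution that an independent model describes almost perfectly.

## 4 Learning from a Gaussian initialization

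Training makes the weights dependent. The lower bound nevertheless holds uniformly in a neighborhood of a Gaussian matrix, so it applies regardless of the data and the algorithm.

**Theorem 4.** *For a moderate activation there is a constant $C_*$ with the following property. Put $\delta_k=e^{-C_*\sqrt k}$, and let $k\ge2$ satisfy $\delta_k\ge N^{-1/4}$. Draw $W^0$ from the Gaussian ensemble. With probability at least $1-\exp(-\delta_k^2N^2)$, every bounded machine $(W,b,c)$ with*

$$\|W-W^0\|_F\le\delta_k\sqrt N$$

*has $\mathcal D_k\ge\delta_kN$.*

Theorem 1(a) follows by taking $W=W^0$, summing the failure probabilities over $k$, and using $\mathcal D_1\ge\mathcal D_2$.

Fix $k$, and recall that $\|W^0\|_F\approx g\sqrt N$. To reach a bounded machine with $\mathcal D_k=o(N)$, training must move the weights by a fixed fraction of their initial norm. An update of rank $o(N)$ cannot do this, because its Frobenius norm is at most $2\Lambda\sqrt{\text{rank}}$. The same observation extends the bound to weights with a nonzero mean of order $1/N$.

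The probability estimate also measures how rare low-order machines are. For fixed $k\ge2$, the bounded machines with $\mathcal D_k<\delta_kN$ have ensemble probability exponentially small in the number of weights.

## 5 Discussion

In the proportional Gaussian ensemble, irreducible higher-order structure is typical for every moderate activation. A Step machine has tiny individual interaction terms at each fixed order above one, yet it needs order $\log^2N$. An Exponential machine can have very large terms, yet it has effective order one.

These results are compatible with the moment formulas of [1], and with its simulations, which have at most ten visible units. They show that the decay of individual coefficients is not a reliable guide to the distribution of a large machine.

Several questions remain open. The constants in the two exponents of Theorem 1 are not matched. For ReLU units with $g^2\ge\alpha$ we prove only the lower bounds. In total variation, the required order under (2) is located only between $\log N$ and $\log^{3/2}N$. Finally, Theorem 4 constrains the outcome of training near a Gaussian initialization, but does not describe the learning dynamics.

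## Appendix

### A. Proof of Lemma 1

Given its input $h$, a hidden unit satisfies

$$\mathbb E[e^{\lambda z}\mid h]=e^{K(h+\lambda)-K(h)}\le e^{C(1+h^2+\lambda^2)}.$$

Averaging over a centered Gaussian $\lambda$ of small fixed variance gives $\mathbb E[e^{z^2/C}\mid h]\le e^{C(1+h^2)}$. By conditional independence, (1) and Markov's inequality, $|z|^2\le CN$ with probability at least $1-e^{-N}$. For such $z$ we have $|b+Wz|^2\le CN$, so at least half of the visible fields $(b+Wz)_i$ are bounded by a constant.

Given $z$, the $v_i$ are independent Bernoulli variables, with means $\theta_i$ equal to the logistic function of these fields. Independently declare unit $i$ free with probability $2\min(\theta_i,1-\theta_i)$, and otherwise fix it at its more likely value. Tossing fair coins for the free units reproduces $p(v\mid z)$.

For the $z$ above, at least $N/2$ units have probability at least $4\nu$ of being free, for a constant $\nu>0$. By Chernoff's bound, at least $\nu N$ units are free except with exponentially small probability. In that case, keep the first $n$ free and toss the coins of the others. ∎

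### B. Proof of Lemma 2

**A complex zero.** The function $\mathcal L(h)=\int e^{hz}\rho(dz)$ is entire, and $|\mathcal L(h)|\le\mathcal L(\operatorname{Re}h)\le e^{C(1+|h|^2)}$. If it had no zero, Hadamard's factorization theorem would make $K$ a polynomial of degree at most two. This is excluded, so $\mathcal L$ has a nonreal zero $\zeta$, of some multiplicity $j$.

**A Fourier lower bound.** Let $\gamma$ be the standard normal density, and put

$$f(x)=K(a+\tau x)\gamma(x),\qquad\hat f(\omega)=\int f(x)e^{i\omega x}dx.$$

We claim that, uniformly in $a$ and $\tau$,

$$\max_{|\omega|\ge t}|\hat f(\omega)|\ge e^{-Ct}\qquad(t\ge1).\tag{4}$$

Both $f$ and $f''$ are bounded in $L^1$; for the term containing $K''$, use $K''\ge0$ and integrate by parts. Hence $|\hat f(\omega)|\le C/(1+\omega^2)$.

Suppose that $|\hat f|\le\varepsilon$ on $|\omega|\ge t$, with $0<\varepsilon\le1$. Then $\int_{|\omega|\ge t}|\hat f|\le\int\min(\varepsilon,C\omega^{-2})\,d\omega\le C\sqrt\varepsilon$. Define an entire function $E$ by

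$$E(a+\tau x)=\frac1{2\pi\gamma(x)}\int_{-t}^t\hat f(\omega)e^{-i\omega x}d\omega.$$

Fourier inversion gives $|E-K|\le C\sqrt\varepsilon$ on $[-2,2]$. On the disc $|h|\le|\zeta|+2$, the functions $E,E',E''$ are bounded by $e^{Ct}$. A difference quotient with step $\varepsilon^{1/4}$ then gives $|E'-K'|\le\varepsilon^{1/4}e^{Ct}$ on $[-1,1]$.

The function

$$\Psi(h)=\frac{\mathcal L(h)E'(h)-\mathcal L'(h)}{(h-\zeta)^{j-1}}$$

is entire. It is bounded by $e^{Ct}$ on the disc and by $\varepsilon^{1/4}e^{Ct}$ on $[-1,1]$. Since $\log|\Psi|$ is subharmonic,

$$|\Psi(\zeta)|\le\varepsilon^{\vartheta/4}e^{Ct},$$

where $\vartheta>0$ is the harmonic measure of $[-1,1]$ at $\zeta$ in the slit disc. On the other hand, $\Psi(\zeta)=-\mathcal L^{(j)}(\zeta)/(j-1)!$ is a fixed nonzero number. Thus $\varepsilon\ge e^{-Ct}$, which proves (4).

**The function $\psi$.** Take $t=t_0\sqrt k$, with $t_0$ a large constant, and take $\omega$ from (4). Put $\beta=e^{-\omega^2/2r}\le e^{-t_0^2/4}$. The variables $X_l=e^{i\omega\xi_l/\sqrt r}-\beta$ are independent, centered and bounded by $2$, and

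$$e^{i\omega\bar\xi}=\sum_{J\subseteq\{1,\dots,r\}}\beta^{r-|J|}\prod_{l\in J}X_l.$$

Let $\chi$ be the sum of the terms with $|J|>k$. Its conditional expectation given any $k$ coordinates vanishes. The omitted terms have total modulus at most $4^k2^k\beta^k\le e^{-t^2/8}$. Hence $|\chi|\le2$ and

$$|\mathbb E[\chi K(a+\tau\bar\xi)]|\ge e^{-Ct}-Ce^{-t^2/8}\ge\tfrac12e^{-Ct}.$$

Take $\psi=\frac12\operatorname{Re}(e^{i\varphi}\chi)$ for a suitable phase $\varphi$. ∎

### C. Proof of Theorem 4

Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$, and let $\mathsf W$ be the quadratic Wasserstein distance. We use three standard Gaussian inequalities.

- **Transport** [18]: $\mathsf W(P,\gamma_m)^2\le2D(P\|\gamma_m)$.
- **Concentration** [19]: if $u\sim\mathcal N(0,s^2I)$ and $R$ is 1-Lipschitz, then $\Pr(R(u)>\mathbb ER+t)\le e^{-t^2/2s^2}$.
- **Maurey–Pisier** [20]: for the same $u$ and any smooth integrable $R$, $\mathbb Ee^{\lambda(R-\mathbb ER)}\le\mathbb E\exp(\pi^2\lambda^2s^2|\nabla R|^2/8)$.

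We also use that, for a moderate activation and $h,h'\in\mathbb R^m$,

$$\sum_\mu|K(h_\mu)-K(h'_\mu)|\le C(\sqrt m+|h|+|h'|)\,|h-h'|.\tag{5}$$

**Lemma 3.** *Let $0<\epsilon\le1$ and $\epsilon^{-2}\le m\le\epsilon^2\ell/8$. Let $G$ be an $m\times\ell$ matrix with independent $\mathcal N(0,1/\ell)$ entries. Let $P_G$ be the law of $Gx$ for $x$ uniform on $\{\pm1\}^\ell$. Then $\mathsf W(P_G,\gamma_m)\le4\epsilon\sqrt m$ with probability at least $1-e^{-\ell\epsilon^2m/2}$.*

*Proof.* Let $\phi_G$ be the density, given $G$, of $\sqrt{1-\epsilon^2}\,Gx+\epsilon\xi$, where $\xi\sim\gamma_m$. Take two copies sharing $G$, with sign vectors $x,x'$. Conditionally on $x,x'$, they are jointly Gaussian and standard, with coordinatewise correlation $\varrho=(1-\epsilon^2)\,x\cdot x'/\ell$. Dividing their joint density on the diagonal by the density of $\gamma_m$ and integrating gives

$$\mathbb E_G\int\frac{\phi_G^2}{\gamma_m}=\mathbb E(1-\varrho)^{-m}\le\mathbb Ee^{m\varrho+m\varrho^2/\epsilon^2}\le e^{m^2/\ell}\Big(1-\frac{4m}{\epsilon^2\ell}\Big)^{-1/4}.$$

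The first inequality uses $1-\varrho\ge\epsilon^2$. The second uses Cauchy–Schwarz and the bounds $\mathbb Ee^{\lambda\varrho}\le e^{\lambda^2/2\ell}$ and $\mathbb Ee^{\lambda\ell\varrho^2}\le(1-2\lambda)^{-1/2}$, the latter for $0\le\lambda<1/2$.

By Jensen's inequality, $\mathbb E_GD(\phi_G\|\gamma_m)\le\epsilon^2m/8+1/2$. Also, by the obvious coupling, $\mathbb E_G\mathsf W(P_G,\phi_G)^2\le2\epsilon^2m$. The transport and triangle inequalities give

$$\mathbb E_G\mathsf W(P_G,\gamma_m)\le2\epsilon\sqrt m+1\le3\epsilon\sqrt m.$$

Finally, $G\mapsto\mathsf W(P_G,\gamma_m)$ is 1-Lipschitz, because $\mathbb E_x|(G-G')x|^2=\|G-G'\|_F^2$. Concentration completes the proof. ∎

**Parameters.** Put

$$\kappa=e^{-C_0\sqrt k},\quad r=2k,\quad\ell=\lfloor\nu N/r\rfloor,\quad n=r\ell,\quad\epsilon=\kappa^3,\quad m=\lceil\kappa^7N\rceil,\quad\delta_k=\kappa^{10}.$$

Lemma 2 remains true when $C_0$ is increased, and the constants $C$ below do not depend on $C_0$. We can therefore make $k\kappa$ smaller than any prescribed constant, for all $k$. Together with $\delta_k\ge N^{-1/4}$, this ensures $n\ge\nu N/2$, $\ell\ge16\kappa N$, $m\le M/2$, and the hypotheses of Lemma 3.

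Call $a\in(N^{-1}\mathbb Z)^M$ **admissible** if $|a|^2\le A^2M/2$. There are at most $e^{CN\log N}$ admissible vectors. Each has at least $M/2$ entries with $|a_\mu|\le A$.

Fix an admissible $a$ and a set $B$ of $n$ visible units. Let $T$ consist of the first $m$ indices with $|a_\mu|\le A$. Let $\pi$ be uniform on $\{\pm1\}^B$, and put

$$u_\mu=\tfrac12(w^0_{i\mu})_{i\in B},\qquad F_{B,a}(x)=\sum_{\mu=1}^MK(a_\mu+u_\mu\cdot x).$$

**Step 1: a perturbation that preserves marginals.** Split $B$ in order into $r$ blocks of size $\ell$, and write $x=(x^1,\dots,x^r)$. Let $G_j$ have entries $w^0_{i\mu}/(\sigma\sqrt\ell)$, for $\mu\in T$ and $i$ in block $j$. Then

$$u_\mu\cdot x=\tau r^{-1/2}\sum_j(G_jx^j)_\mu\qquad(\mu\in T).$$

Independently for each block, couple $x^j$ to $\xi^j\sim\gamma_m$ through the optimal coupling of $G_jx^j$ and $\xi^j$. Call the resulting joint law $\mathbb P$. Under $\mathbb P$, the vectors $\xi_\mu=(\xi^1_\mu,\dots,\xi^r_\mu)$ are independent standard Gaussians. With $\psi_\mu$ given by Lemma 2 at $a_\mu$, define

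$$\frac{d\mathbb P'}{d\mathbb P}=\prod_{\mu\in T}\Big(1-\frac\kappa2\psi_\mu(\xi_\mu)\Big).$$

Let $\pi'$ be the law of $x$ under $\mathbb P'$.

Condition on $(x^j,\xi^j)_{j\in J}$, where $|J|\le k$. The remaining $\xi^j_\mu$ are still independent standard Gaussians. The conditional expectation of the density therefore factorizes over $\mu$ and equals one. So any $k$ of the pairs $(x^j,\xi^j)$ have the same joint law under $\mathbb P'$ as under $\mathbb P$. In particular, $\pi'$ and $\pi$ have the same $k$-unit marginals. Moreover,

$$D(\pi'\|\pi)\le D(\mathbb P'\|\mathbb P)\le\log\mathbb E\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\le m\kappa^2/4.\tag{6}$$

**Step 2: the perturbed units.** By Lemma 2, passing from $\mathbb P$ to $\mathbb P'$ lowers the mean of $\sum_{\mu\in T}K(a_\mu+\tau\bar\xi_\mu)$ by at least $m\kappa^2/2$.

All the $G_j$ satisfy the conclusion of Lemma 3, except with probability $r\exp(-8\kappa^{14}N^2)$. Since $k\ge2$, the errors $G_jx^j-\xi^j$ are centered and pairwise independent under both measures. Under either measure, therefore,

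$$\mathbb E\sum_{\mu\in T}(u_\mu\cdot x-\tau\bar\xi_\mu)^2\le16\tau^2\epsilon^2m,\qquad\mathbb E\bar\xi_\mu^2=1.$$

By (5) and Cauchy–Schwarz,

$$(\mathbb E_\pi-\mathbb E_{\pi'})\sum_{\mu\in T}K(a_\mu+u_\mu\cdot x)\ge m(\kappa^2/2-C\kappa^3).\tag{7}$$

**Step 3: the other units.** The measure $\pi'$ depends only on the weights of the units in $T$. Condition on these weights, and regard

$$R=(\mathbb E_\pi-\mathbb E_{\pi'})\sum_{\mu\notin T}K(a_\mu+u_\mu\cdot x)$$

as a function of the Gaussian vector $u=(u_\mu)_{\mu\notin T}$. Its mean is zero, because the law of $u_\mu\cdot x$ is the same for every $x$.

The coordinates $x_i$ are orthonormal under $\pi'$, so Bessel's inequality gives

$$\big|\mathbb E_{\pi'}[xK'(a_\mu+u_\mu\cdot x)]\big|^2\le\mathbb E_{\pi'}K'(a_\mu+u_\mu\cdot x)^2\le C(1+a_\mu^2+|u_\mu|^2).$$

The same holds for $\pi$. Hence $|\nabla R|^2\le C(N+|u|^2)$. The vector $u$ has at most $NM$ coordinates, each of variance at most $C/N$. For $|\lambda|\le N/C$, the Maurey–Pisier inequality yields

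$$\mathbb Ee^{\lambda R}\le e^{C\lambda^2}(1-C\lambda^2/N^2)^{-NM/2}\le e^{C'\lambda^2}.$$

Thus $R\ge-\kappa^9N/10$, except with probability $\exp(-\kappa^{18}N^2/C)$. Combining this with (6) and (7) gives

$$(\mathbb E_\pi-\mathbb E_{\pi'})F_{B,a}-D(\pi'\|\pi)\ge\kappa^9N/10.\tag{8}$$

There are at most $e^{CN\log N}$ pairs $(B,a)$, and $\kappa^{20}N^2\ge N^{3/2}$. So (8) holds for all pairs simultaneously with probability at least $1-\exp(-\delta_k^2N^2)$.

**Step 4: return to the machine.** Assume this event, and let $(W,b,c)$ be as in the theorem. Take an $n$-dimensional subcube with free set $B$ and center $\bar v$. Its points are $v=\bar v+x/2$, with $x$ extended by zero outside $B$. Round $c+W^\top\bar v$ toward zero to a vector $a\in(N^{-1}\mathbb Z)^M$, which is admissible by (1). Under both $\pi$ and $\pi'$,

$$\mathbb E\sum_\mu\big(h_\mu(v)-a_\mu-u_\mu\cdot x\big)^2\le M/N^2+\tfrac14\|W-W^0\|_F^2.$$

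The term $b\cdot v$ has the same mean under both measures. By (1) and (5), replacing $F_{B,a}$ with $F$ in (8) therefore costs at most $C(1+\delta_kN)$. The left side remains at least $2\delta_kN$.

Apply (3) to the mixture of Lemma 1, leaving subcubes of other dimensions unchanged. The $n$-dimensional subcubes have weight at least one half, so $\mathcal D_k\ge\delta_kN$. ∎

### D. The upper bounds in Theorems 1 and 2

**Hidden inputs have Gaussian tails.** Let $p_0$ be the machine with hidden unit $\mu$ removed. It is independent of that unit's weights. Convexity gives $K(h)\ge K'(0)h$. By Jensen's inequality,

$$\mathbb E_pe^{\lambda h_\mu^2}=\frac{\mathbb E_{p_0}e^{\lambda h_\mu^2+K(h_\mu)}}{\mathbb E_{p_0}e^{K(h_\mu)}}\le\mathbb E_{v,v'\sim p_0}\,e^{\lambda h_\mu(v)^2+K(h_\mu(v))-K'(0)h_\mu(v')},$$

with $v,v'$ independent. For fixed $v,v'$, both inputs are Gaussian with bounded mean and variance at most $g^2N/M$. By (2) and Hölder's inequality, the ensemble average is bounded for some fixed $\lambda>0$. In particular, $\langle\mathbb E_ph_\mu^j\rangle\le(Cj)^{j/2}$ for even $j$.

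**A polynomial below $K$.** For real $h$ and $y$,

$$\mathcal L(h+iy)=\mathcal L(h)e^{iyK'(h)}\,\mathbb E[e^{iy(z-K'(h))}\mid h].$$

The last factor is within $y^2\sup K''/2$ of one. So $K$ extends holomorphically to a strip of fixed width, on which $|K(h+iy)|\le C(1+h^2)$.

We use Bernstein's theorem [21, Theorem 8.2]. A function holomorphic and bounded by $V$ inside the ellipse with foci $\pm1$ and semiaxis sum $\omega>1$ is approximated on $[-1,1]$, to within $2V\omega^{-j}/(\omega-1)$, by a polynomial of degree at most $j$. After rescaling, for $R\ge1$ and even $j\ge2$, this gives a polynomial $Q_0$ of degree at most $j$ with

$$|K-Q_0|\le CR^3e^{-j/(CR)}\quad\text{on }[-R,R].$$

Outside this interval, Chebyshev's growth bound for polynomials gives $|Q_0(h)|\le CR^3(2h/R)^j$. Hence, on the whole real line,

$$|K(h)-Q_0(h)|\le S(h):=CR^3\big[e^{-j/(CR)}+(2h/R)^j\big].$$

The polynomial $Q=Q_0-S$ satisfies $0\le K-Q\le2S$.

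**The approximating model.** Put $P(v)=b\cdot v+\sum_\mu Q(h_\mu(v))$ and $q\propto e^P$, so that $q\in\mathcal E_j$. Since $P\le F$, we have $q\ge pe^{-(F-P)}$. Therefore

$$D(p\|q)\le\mathbb E_p(F-P),\qquad\mathrm{TV}(p,q)\le\mathbb E_p\min(1,F-P).$$

Take $R$ to be a large constant times $\sqrt j$. The moment bound then gives $\langle\mathbb E_pS(h_\mu)\rangle\le Ce^{-\sqrt j/C}$. This proves Theorem 1(b), since $\mathcal D_k$ is nonincreasing in $k$ and at most $N\log2$.

For total variation, take $R$ to be a large constant times $\sqrt{\log N}$. Then $\max_\mu|h_\mu|\le R/4$ with probability tending to one over $W$ and $v\sim p$. On this event $F-P\to0$, provided $j$ is a large enough constant times $(\log N)^{3/2}$. ∎

### E. The lower bound in Theorem 2

We restrict $F$ to a small cube whose coordinates flip whole blocks of visible units.

Let $d$ be the largest multiple of $20$ below $(\log N)/C_1$, where $C_1$ is a large constant. Put

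$$k=d/10,\qquad\theta=2^{-d/4},\qquad s=2^{3d/4}.$$

Let $\ell$ be the largest power of two with $n=(d+1)\ell\le\nu N$, and let $\tau=\sigma\sqrt n/2$. For an admissible $a$ and an array $\xi\in\mathbb R^{M\times(d+1)}$, define

$$f(y)=\sum_\mu X_\mu(y),\qquad X_\mu(y)=K\Big(a_\mu+\frac\tau{\sqrt{d+1}}\sum_{j=0}^dy_j\xi_{\mu j}\Big),$$

where $y\in\{\pm1\}^d$ and $y_0=1$. Call $\xi$ **flat** if some polynomial of degree at most $k$ is within $2\log N$ of $f$ at $s$ or more points.

**Step 1: a standard Gaussian array is flat with probability at most $e^{-s}$.** Suppose that $|a_\mu|\le A$, and let $\hat K_j$ be the orthonormal Hermite coefficients of $K(a_\mu+\tau\,\cdot)$. The vector $X_\mu\in\mathbb R^{2^d}$ has covariance

$$\Sigma_{yy'}=\sum_{j\ge1}\hat K_j^2\varrho_{yy'}^j,\qquad\varrho_{yy'}=\frac1{d+1}\sum_{l=0}^dy_ly'_l.$$

Each matrix $(\varrho_{yy'}^j)$ is positive semidefinite. Off the diagonal, $|\varrho_{yy'}|\le1-2/(d+1)$. By diagonal dominance, the matrix is at least $I/2$ when $j>(d+1)^2$.

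Apply Lemma 2 at order $(d+1)^2$. Its function $\psi$ is orthogonal to all polynomials in $\bar\xi$ up to that degree, so

$$\sum_{j>(d+1)^2}\hat K_j^2\ge e^{-2C_0(d+1)}.$$

For $C_1$ large, it follows that $\Sigma\succeq2N^{-1/20}I$. We may also assume $2^d\le N^{1/30}$ and $\mathbb E|X_\mu-X'_\mu|^3\le C2^{3d/2}\le N^{1/20}$, where $X'_\mu$ is an independent copy. Taylor expansion gives, for $|t|\le N^{-1/10}$,

$$|\mathbb Ee^{it\cdot X_\mu}|^2=\mathbb E\cos\big(t\cdot(X_\mu-X'_\mu)\big)\le1-N^{-1/20}|t|^2.$$

The $X_\mu$ are independent, and this bound applies to at least $M/2$ of them.

Fix a set of $s$ points. Polynomials of degree at most $k$ span a space of dimension at most $2^{d/2}\le s/2$. So there is a space of dimension $s/2$ of functions supported on the set and orthogonal to all these polynomials. Let $\Pi$ be the orthogonal projection onto it, and let $\zeta$ be a standard Gaussian vector in it. Then

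$$\mathbb Ee^{-|\Pi f|^2/(2\sqrt N)}=\mathbb Ee^{iN^{-1/4}\zeta\cdot f}\le\big(1+\tfrac12MN^{-11/20}\big)^{-s/4}+\Pr(|\zeta|>N^{3/20})\le2N^{-s/10}.$$

If the set witnesses flatness, then $|\Pi f|^2\le4s\log^2N\le\sqrt N$. This has probability at most $4N^{-s/10}$. There are at most $2^{ds}\le N^{s/30}$ sets, which proves the claim.

**Step 2: transfer to the machine.** Draw $W$ from the ensemble. If the machine is bounded, draw a subcube from Lemma 1. If its dimension is $n$, let $Y$ record the subcube and its rounded input vector $a$, as in Step 4 of Appendix C. In all other cases set $Y=\varnothing$. Since $Y$ takes at most $e^{CN\log N}$ values,

$$\mathbb E_YD\big(\mathrm{law}(W\mid Y)\,\|\,\mathrm{law}(W)\big)\le H(Y)\le CN\log N.$$

Split the free units in order into blocks $B_0,\dots,B_d$ of size $\ell$. Draw independent uniform signs $x$ on them, and put

$$\xi_{\mu j}(x)=\frac1{\sigma\sqrt\ell}\sum_{i\in B_j}w_{i\mu}x_i.$$

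Let $x^{(1)},\dots,x^{(\ell)}$ be obtained by multiplying every block of $x$ entrywise by the successive rows of a Hadamard matrix of order $\ell$. Each $x^{(t)}$ is uniform. For fixed blocks and fixed $x$, the arrays $\xi(x^{(t)})$ are independent standard Gaussians under the unconditioned law of $W$.

Divergence from a product measure is at least the sum of the marginal divergences. Hence the divergence of $\mathrm{law}(\xi(x)\mid Y,x)$ from the standard Gaussian law is, on average, at most $CN\log N/\ell\le C\log^2N$.

For any event $E$, data processing gives $P(E)\log(1/Q(E))\le D(P\|Q)+\log2$. With Step 1, this yields

$$\Pr\big(Y\ne\varnothing,\ \xi(x)\text{ is flat}\big)\le C\log^2N/s.\tag{9}$$

**Step 3: conclusion.** Suppose that the machine is bounded and $\mathrm{TV}(p,q)\le1-5\theta$ for some $q\in\mathcal E_k$. The set $\mathcal G=\{v:|\log(p(v)/q(v))|\le\log N\}$ then has $p(\mathcal G)\ge5\theta-2/N\ge4\theta$.

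For each $y$, multiply block $j$ of $x$ by $y_j$. This gives a point $v_y$ that is uniform on the subcube. Consider the fraction of $y$ with $v_y\in\mathcal G$, counted as zero when $Y=\varnothing$. Given $W$, its mean is at least $3\theta$. It is therefore at least $\theta$ with probability at least $2\theta$.

By (5), $f(y)$ differs from $F(v_y)-b\cdot v_y$ by at most $C$. Also, $\log q(v_y)-b\cdot v_y$ has degree at most $k$ in $y$. So whenever the fraction is at least $\theta$, the array $\xi(x)$ is flat.

By (9), the ensemble probability of such a machine is at most $C\log^2N/(s\theta)$. This tends to zero, since $s\theta=2^{d/2}$. Finally, $5\theta\le N^{-1/C}$. ∎

### F. Proof of Theorem 3

We use the elementary bound

$$\mathcal D_1\le\sum_iH(v_i)\le2\sum_i\sqrt{\operatorname{Var}_p(v_i)}.\tag{10}$$

**Part (a).** A superextensive range of log-probabilities is known to concentrate a model on its near-maximizers [17]. We show that here there are only $e^{o(N)}$ of them.

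By symmetry we may assume that the growth is at $+\infty$, so that $K(h)/h^2\to\infty$ there. We work on events of probability tending to one, including boundedness.

Put $F_0(v)=\sum_\mu K(h_\mu(v))$. The configuration $v_i=\mathbf 1[w_{i1}>0]$ has $h_1\ge\sqrt N/C$. The other units contribute at least $-CN$, by (1) and $K(h)\ge K'(0)h$. Hence $\max F_0/N\to\infty$. The set

$$\mathcal G=\{v:F_0(v)\ge\max F_0-(\Lambda+2)N\}$$

does not depend on $b$, and $p(\mathcal G)\ge1-e^{-N}$.

For $v\in\mathcal G$, put $\zeta_\mu=K'(h_\mu(v))$. Convexity gives

$$F_0(v')\ge F_0(v)+(v'-v)\cdot W\zeta.$$

Thus $(v'-v)\cdot W\zeta\le CN$ for all $v'\in\{0,1\}^N$. Taking $v'=0$ in the convexity inequality shows that $|\zeta|/\sqrt N\to\infty$, uniformly on $\mathcal G$.

Fix a small $\epsilon>0$ and a large $R$. Let $\zeta'$ retain only the entries of $\zeta$ with $|h_\mu|>R$. There are at most $CN/R^2$ of these, and $|\zeta-\zeta'|\le C_R\sqrt N$. So the unit vector $e=\zeta'/|\zeta'|$ satisfies

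$$\max_{v'}(v'-v)\cdot We=o(\sqrt N).$$

For $R$ large enough in terms of $\epsilon$, the unit vectors of this sparsity have a deterministic $\epsilon^2$-net of at most $\exp(\epsilon^2N)$ unit vectors. For the net point $e_0$ nearest to $e$,

$$\sum_i|(We_0)_i|\,\mathbf 1\big\{v_i\ne\mathbf 1[(We_0)_i>0]\big\}=\max_{v'}(v'-v)\cdot We_0\le C\epsilon^2\sqrt N.$$

For a fixed net point, the entries of $We_0$ are independent $\mathcal N(0,\sigma^2)$. By Hoeffding's inequality and a union bound, for every net point at most $C\epsilon N$ of these entries have modulus below $\epsilon/\sqrt N$.

Every $v\in\mathcal G$ is therefore within Hamming distance $C\epsilon N$ of one of $\exp(\epsilon^2N)$ configurations. Since $\epsilon$ is arbitrary, $\log|\mathcal G|=o(N)$ in probability. This gives $H(p)=o(N)$.

Now let $b_i=b_0+\sigma_b\eta_i$, with $\eta$ standard Gaussian. Take $\Lambda$ large enough that $|b|\le\Lambda\sqrt N$ with probability tending to one. Gaussian integration by parts, and the independence of $\mathcal G$ from $\eta$, give

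$$\sigma_b\Big\langle\sum_i\operatorname{Var}_p(v_i)\Big\rangle=\langle\mathbb E_p\,\eta\cdot v\rangle\le\Big\langle\max_{v\in\mathcal G}\eta\cdot v\Big\rangle+o(N)\le\Big\langle\sqrt{2N\log|\mathcal G|}\Big\rangle+o(N)=o(N).$$

The claim follows from (10).

**Part (b).** Put $\bar m=N\sigma/\sqrt{2\pi}\ge\sqrt N/C$ and

$$m_\mu=\max_vh_\mu(v)=c_\mu+\sum_i\max(w_{i\mu},0).$$

By Gaussian concentration and a union bound, with probability tending to one,

$$m_\mu=(1+o(1))\bar m,\qquad\max_v\big(h_\mu(v)+h_{\mu'}(v)\big)=(\sqrt2+o(1))\bar m$$

for all $\mu\ne\mu'$. Each weight has density at most $1/\sigma$. So does each $m_\mu$, apart from an atom of mass $2^{-N}$. Another union bound shows that all $|w_{i\mu}|$ and all gaps $|m_\mu-m_{\mu'}|$ exceed $N^{-3}$.

Let $m^*=\max_\mu m_\mu$, and let $v^*$ be the configuration that attains it. For $v\ne v^*$, every hidden input is at most $m^*-N^{-3}$, and all but at most one are below $0.8\bar m$. Hence

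$$F(v^*)-F(v)\ge e^{m^*}(1-e^{-N^{-3}})-Me^{0.8\bar m}-CN\ge e^{0.9\bar m}.$$

It follows that $1-p(v^*)\le2^N\exp(-e^{0.9\bar m})$. The bound on $\mathcal D_1$ follows from (10). ∎
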